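\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Hybrid ARQ Network Control under the Exact Privacy Outage Constraint: A Tight Worst-Case Utility--Backlog Tradeoff for Ordered Channel Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an uplink whose nodes send open and private packets by incremental-redundancy hybrid ARQ and must hide the private packets from one another. Sarikaya, Ercetin and Koksal obtained a utility gap of $O(1/V)$ with average backlog $O(V)$. Their gap is measured from the optimum of a problem in which Markov's bound replaces the privacy outage probability. We remove this replacement. We assume known channel statistics, Lipschitz concave utilities, strictly feasible constraints, and that a larger channel estimate means a stochastically larger gain. Our algorithm interleaves packets, meets the exact outage and power constraints, and comes within $O((\ln V)^{3/2}/V)$ of the best utility of any feasible causal policy. Its backlog and delay are $O(V)$ on every sample path. The order is tight in the worst case: on one network of this class, every policy with average backlog at most $V$ loses $\Omega((\ln V)^{3/2}/V)$. If the estimates take finitely many values, the gap is $O(1/V)$ and no ordering is needed.
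\end{abstract}

\section{Introduction}

Wiretap coding \cite{Wyner} protects a message whatever the computing power of the eavesdropper. On fading channels it combines naturally with hybrid ARQ (HARQ), in which the receiver accumulates mutual information over several transmissions. Secure HARQ on a single link is studied in \cite{Tang,LeTreust}. Network control with privacy, but with coding over single blocks, is studied in \cite{Koksal}.

Sarikaya, Ercetin and Koksal \cite{SEK} brought the two together for an uplink with estimated channel gains. The difficulty is that a privacy outage depends on all transmissions of a packet. They therefore bound its probability by Markov's inequality, which turns it into a sum of per-block costs. Their Theorem~1 gives a utility within $O(1/V)$ of the optimum of this tightened problem, with average backlog $O(V)$. The loss caused by the tightening does not decrease with $V$, and it can be the whole private throughput (Section~\ref{sec:num}). A journal paper by the same authors \cite{SEK2} treats transmitters that know only the channel statistics. Scheduling with mutual information accumulation, without privacy, appears in \cite{Shirani,Yang}.

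We compete with the true optimum over all causal policies. Suppose that the statistics are known, the utilities are Lipschitz and concave, and the constraints are strictly feasible. Theorem~\ref{thm:main} attains this optimum up to $O((\ln V)^{3/2}/V)$ for stochastically ordered estimates, and up to $O(1/V)$ for finitely valued estimates. Backlog and delay are deterministically $O(V)$. The ordered class includes the Gaussian estimation error used in \cite{SEK}. Theorem~\ref{thm:lower} shows that the exponent $3/2$ cannot be lowered in that class. We know of no earlier determination of this tradeoff.

The method is to let each packet request the channel estimate it wants for its next round, and to serve it in a block whose estimate is at least as good. The packet then plans its later rounds as if it had received exactly what it requested. This keeps the requests independent, although the state of a packet is continuous and depends on its whole past. Each round becomes an online matching problem in which time and channel quality are the two coordinates.

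Several ingredients are borrowed. Describing a policy by occupation measures is standard \cite{Altman}, and Singh and Kumar \cite{Singh} apply it packet by packet. The exponent $3/2$ comes from the planar matching theorems of Shor \cite{Shor}, Leighton and Shor \cite{LS}, and Rhee and Talagrand \cite{RT}. Our matching rule is a capacity-limited form of the Best Fit rule of \cite{Shor}. Kanoria \cite{Kanoria,Kanoria2} also treats time as a coordinate, and obtains the optimal order $(\log m)/m$ for the mean matching distance on a line with $m$ units in stock. Our matching is one-sided and has deadlines, and its requests are generated by earlier transmissions.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:prob} the optimization problem. Section~\ref{sec:control} presents the algorithm and the two theorems. Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

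\section{System Model}\label{sec:model}

\noindent{\bf Network Model:} There are $n$ nodes and one base station. Node $j$ has an unlimited supply of private packets of size $\hat R_j^p$ and open packets of size $\hat R_j^o$. These form two \emph{flows}. We write $g$ for a flow, $j(g)$ for its node, and $b$ for the largest packet size. In each block $k=1,2,\dots$ at most one packet is transmitted, with a power from a Borel set $\mathcal P\subseteq(0,P_{\max}]$.

A packet is admitted at its first transmission and is sent at most $M$ times. It stays queued until the controller closes it, whether or not it has been decoded. Transmissions of different packets may be interleaved. The backlog $Q(k)$ is the number of queued packets in the network at the start of block $k$.

\smallskip\noindent{\bf Channel Model:} Node $j$ has uplink gain $h_j(k)$ and a real-valued estimate $c_j(k)$. These pairs are independent across nodes and i.i.d.\ across blocks. The controller sees $c(k)=(c_1(k),\dots,c_n(k))$ before it acts. Feedback of the accumulated information then reveals the gain of the scheduled node. The cross gains $h_{ji}(k)$ are i.i.d.\ across blocks, independent of all uplink gains and estimates, and never observed. All distributions are known. A \emph{policy} is any causal, possibly randomized, rule for using these observations.

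Let $H_j(c,\cdot)$ be the quantile function of $h_j$ given $c_j=c$. Only one uplink is used per block, so we may write
\[
h_j(k)=H_j(c_j(k),w(k)),
\]
where $w(k)$ is uniform on $(0,1)$ and independent of $c(k)$ and the past. We regard $w(k)$ as observed after a transmission. Indeed, the gain confines $w(k)$ to an interval, and drawing it uniformly from that interval gives the correct joint law.

We use one of two assumptions.
\begin{itemize}
\item[(A1)] \emph{Ordered estimates:} $H_j(c,w)$ is nondecreasing in $c$, for every $j$ and $w$.
\item[(A2)] \emph{Quantized estimates:} each $c_j$ takes at most $S$ values.
\end{itemize}
Assumption (A1) holds for perfect estimates and for absent ones. It also holds, for every fading law, when $c_j$ is $h_j$ plus independent Gaussian noise of variance $\sigma^2$. In that case the conditional law of $h_j$ is proportional to $e^{ch/\sigma^2}$ times a fixed measure, so it has a monotone likelihood ratio.

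\smallskip\noindent{\bf Coding:} We use the incremental-redundancy Wyner codes of \cite{Tang,SEK}, with rates in bits. The \emph{record} of a packet sent $\tau$ times is the list $(u_t,P_t,w_t)_{t\le\tau}$ of the estimate, the power and the value of $w$ in each round. A packet of node $j$ is decoded if
\[
\sum_{t\le\tau}\log_2\bigl(1+P_tH_j(u_t,w_t)\bigr)
\]
exceeds $\hat R_j$ for a private packet, or $\hat R_j^o$ for an open one. A private packet suffers a privacy outage if another node accumulates more than $\hat R_j-\hat R_j^p$. The controller's actions are independent of the cross gains. Hence, given the record, an outage has probability exactly
\begin{equation}\label{eq:pi}
\pi_j(P_1,\dots,P_\tau)=\Prob\Bigl(\max_{i\ne j}\sum_{t\le\tau}\log_2\bigl(1+P_th_{ji}(t)\bigr)>\hat R_j-\hat R_j^p\Bigr).
\end{equation}

\section{Problem Formulation}\label{sec:prob}

Fix a policy and a horizon $T$. For node $j$, consider the following expected totals over blocks $1,\dots,T$, divided by $T$:
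\begin{itemize}
\item $x_j$, the private bits admitted;
\item $s_j$, the private bits decoded without a privacy outage;
\item $o_j$, the decoded bits that are open or have suffered an outage;
\item $p_j$, the energy spent.
\end{itemize}
Collect them in a vector $z(T)$. The problem is
\begin{align}
\text{maximize}\quad &U(z)=\sum_j\bigl(U_j^p(s_j)+U_j^o(o_j)\bigr)\label{eq:obj}\\
\text{subject to}\quad &s_j\ge(1-\gamma_j)x_j,\qquad p_j\le\alpha_j\qquad\text{for all }j,\label{eq:con}
\end{align}
where $\gamma_j\in[0,1]$. The utilities are nondecreasing, concave, $\beta$-Lipschitz, and zero at zero. When every packet is decoded, the first constraint is the outage constraint of \cite{SEK}. A private packet closed without being decoded is charged to the same budget $\gamma_j$.

A policy is \emph{feasible} if every limit point of $z(T)$ satisfies \eqref{eq:con}. Let $U^*$ be the supremum of $\limsup_T U(z(T))$ over feasible policies, with no restriction on backlog.

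We describe $U^*$ by a static problem. A \emph{plan} consists of a finite measure $\nu_g$ on records for each flow $g$, and Borel functions $a_{g,t}:\mathbb R^n\to[0,1]$, $t\le M$, with $\sum_{g,t}a_{g,t}\le1$. It must satisfy two conditions.
\begin{itemize}
\item[(P1)] Under $\nu_g$ restricted to $\{\tau\ge t\}$, the variable $w_t$ is uniform and independent of $u_t$, $P_t$ and the first $t-1$ rounds.
\item[(P2)] For every Borel set $A$,
\[
\nu_g(\tau\ge t,\ u_t\in A)=\E\bigl[a_{g,t}(c(1))\,\one\{c_{j(g)}(1)\in A\}\bigr].
\]
\end{itemize}
Let $\lambda_g$ be the total mass of $\nu_g$. By (P2), $\sum_g\lambda_g\le1$. The performance vector of a plan is found by integrating the contribution of one packet against the measures $\nu_g$. For example, if $g$ is the private flow of node $j$, then
\[
s_j=\hat R_j^p\int\one\{\text{decoded}\}(1-\pi_j)\,d\nu_g .
\]
Let $\Lambda$ be the set of these vectors. It is bounded, and it is convex because (P1) and (P2) are linear in $(\nu,a)$. Let $U^\circ$ be the maximum of \eqref{eq:obj} over the closure of $\Lambda$, subject to \eqref{eq:con}.

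\begin{lemma}\label{lem:plan}
For every policy and every $T$, we have $z(T)\in\Lambda$. Consequently $U^*\le U^\circ$.
\end{lemma}
\begin{IEEEproof}
Let $\nu_g(\cdot)$ be $1/T$ times the expected number of admitted packets of flow $g$ whose record at time $T$ lies in the given set. Let $E_k$ be the event that block $k$ carries the $t$-th transmission of a packet of flow $g$. Put
\[
a_{g,t}(c)=\frac1T\sum_{k\le T}\Prob(E_k\mid c(k)=c).
\]
In each block these events are disjoint for different $(g,t)$, so $\sum a_{g,t}\le1$. Counting the packets with $\tau\ge t$ by the block of their $t$-th transmission gives (P2). The event $E_k$, the earlier rounds of the packet, and its current estimate and power are all determined independently of $w(k)$. Summing over $k$ gives (P1). By \eqref{eq:pi}, this plan has performance $z(T)$. The last claim follows by taking limit points.
\end{IEEEproof}

As in the proof in \cite{SEK}, we assume \emph{strict feasibility}: there are $\eta>0$ and $z^\circ\in\Lambda$ with
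\begin{equation}\label{eq:slater}
s_j^\circ-(1-\gamma_j)x_j^\circ\ge\eta,\qquad p_j^\circ\le\alpha_j-\eta\qquad\text{for all }j.
\end{equation}

\section{Dynamic Control}\label{sec:control}

Fix a plan and an integer $V$. By (P1), a record with law $\nu_g/\lambda_g$ can be generated one round at a time. Given the earlier rounds, one either stops or draws $(u_t,P_t)$ from its conditional law, and then takes an independent uniform $w_t$. We call a record generated in this way a \emph{script}, and we call $u_t$ its $t$-th \emph{request}.

Each pair $(g,t)$ has a \emph{matcher}. In every block it receives one request and then one \emph{offer}. Either may be blank, written $-\infty$. Requests and offers will have the same law $\mu$. The matcher may assign the current offer to a stored request. That request is \emph{served} if this happens within $V$ blocks, counting its block of arrival. Expired requests stay in place until an offer removes them.

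\smallskip\noindent{\bf Matcher under (A1):} Let $F$ be the distribution function of $\mu$. Give each arrival $y$, blank or not, the label
\[
\xi=F(y-)+\zeta\,\bigl(F(y)-F(y-)\bigr),
\]
with a fresh uniform $\zeta$ and with $F(y-)=0$ for a blank. Then $\xi$ is uniform, and almost surely $y=F^{-1}(\xi)$. Set
\[
m=\lceil(\ln V)^{3/2}\rceil,\qquad L=\lfloor V/(2m)\rfloor .
\]
There are first-in first-out bins $1,\dots,L-1$, each of capacity $m$.
\begin{itemize}
\item A request enters at position $\lceil L\xi\rceil$ and moves up to the first bin that is not full. It is rejected if it reaches position $L$.
\item An offer enters at position $\lfloor L\xi\rfloor$, moves down to the first nonempty bin, and removes the request at its head. It is unused if it reaches position $0$.
\end{itemize}
If the two meet in bin $i$, the request has label at most $i/L$ and the offer has label at least $i/L$. So the offer is at least as large as the request.

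\smallskip\noindent{\bf Matcher under (A2):} Each nonblank value, of probability $\rho$, has its own first-in first-out bin of capacity $\lfloor\rho V/2\rfloor$. A request joins the bin of its value, or is rejected if that bin is full. An offer removes the head of the bin of its value, if there is one.

\smallskip\noindent{\bf Control Algorithm:}
\begin{enumerate}
\item[\bf(1)] {\bf Flow control:} In block $k$, start at most one script, choosing flow $g$ with probability $\lambda_g$. Call it script $k$, attach a new packet to it, and draw $(u_1,P_1)$. Its $t$-th \emph{window} consists of blocks $k+(t-1)V,\dots,k+tV-1$.

\item[\bf(2)] {\bf Requests:} Matcher $(g,t)$ operates from block $(t-1)V+1$ onward. In block $k+(t-1)V$ it receives the request $u_t$ of script $k$, if that script belongs to flow $g$ and has a $t$-th round. Otherwise it receives a blank.

\item[\bf(3)] {\bf Scheduling:} Grant block $k$ to at most one pair, choosing $(g,t)$ with probability $a_{g,t}(c(k))$. That matcher receives the offer $c_{j(g)}(k)$, and all others receive blanks. If it serves a nonblank request whose packet is not closed, transmit the packet with the power $P_t$ of its script. Otherwise stay idle.

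\item[\bf(4)] {\bf Update:} Consider a script whose $t$-th window has just ended. If its packet was sent in block $k'$ of the window, set $w_t=w(k')$. If not, call the script \emph{broken}, close the packet, and draw $w_t$ afresh. In both cases continue the script, using the requested value $u_t$ and not the estimate actually obtained. Close the packet when the script stops.
\end{enumerate}
A broken script keeps submitting requests, although nothing more is sent for it. An unbroken script is followed to its end, even if the packet is decoded early.

\subsection*{Optimality of Control Algorithm}

Below, $C$ and $V_0$ are absolute constants, and
\[
\epsilon_V=\begin{cases}C(\ln V)^{3/2}/V&\text{under (A1)},\\ 7S/V&\text{under (A2)}.\end{cases}
\]

\begin{lemma}\label{lem:match}
Let $V\ge V_0$. Suppose that the requests and the offers of a matcher are two independent i.i.d.\ sequences with the same law. Then the expected number of unserved nonblank requests among the first $T$ is at most $\epsilon_VT+o(T)$.
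\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:match}.
\end{IEEEproof}

A \emph{reward} is a bounded nonnegative function of a packet's powers and uplink gains that is nondecreasing in each gain. A \emph{cost} is a bounded nonnegative function of its powers that does not decrease when a transmission is appended. Both are zero for a packet that is never sent. A packet's contributions to $s_j$ and $o_j$ are rewards. Its contributions to $x_j$ and $p_j$ are costs.

\begin{lemma}\label{lem:emul}
Assume (A1) or (A2), let $V\ge V_0$, and run the algorithm with any plan. Let $\bar f(T)$ be the expected total of $f$ over the packets of flow $g$ at time $T$, divided by $T$. Then
\begin{align*}
\liminf_T\bar f(T)&\ge\int f\,d\nu_g-M\epsilon_V\sup f&&\text{if $f$ is a reward},\\
\limsup_T\bar f(T)&\le\int f\,d\nu_g&&\text{if $f$ is a cost}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Consider a second system in which independent uniforms $w_{k,t}$ are drawn in advance, and script $k$ always uses $w_t=w_{k,t}$. If block $k'$ carries round $t$ of its packet, the channel uses $w(k')=w_{k,t}$. No decision made before that transmission depends on $w_{k,t}$. Hence, given the past and the current estimates and decision, $w_{k,t}$ is still uniform. The same holds when it is first used by a broken script. By induction over blocks, the two systems have the same law.

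In the second system, script $k$ is a function of its own random numbers only. The scripts are therefore i.i.d., with flow $g$ and record distributed according to $\nu_g$, and they are independent of all estimates and grants. By (P2), the requests and the offers of matcher $(g,t)$ have the same law. Lemma~\ref{lem:match} applies to each of the $M$ matchers of flow $g$. So the expected number of broken scripts of flow $g$ among the first $T$ is at most $M\epsilon_VT+o(T)$.

The packet of an unbroken script is sent with exactly the powers of the script. In round $t$ its gain is $H_j(c,w_t)$, where $c\ge u_t$ under (A1) and $c=u_t$ under (A2). This is at least the script's gain $H_j(u_t,w_t)$, so the packet earns at least the script's reward. A broken script loses at most $\sup f$. For every packet, the powers used form a prefix of those of its script, so its cost is at most the script's cost. Finally, at most $MV$ scripts are unfinished at time $T$.
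\end{IEEEproof}

\begin{theorem}\label{thm:main}
Assume (A1) or (A2), and assume \eqref{eq:slater}. Then $U^*=U^\circ$. For every $V\ge V_0$ with $3bM\epsilon_V\le\eta$, there is a plan for which the control algorithm is feasible for the exact constraints \eqref{eq:con} and satisfies
\[
\liminf_{T\to\infty}U(z(T))\ \ge\ U^*-B\epsilon_V,\qquad B=bM\Bigl(5n\beta+\frac{3U^*}{\eta}\Bigr).
\]
On every sample path, $Q(k)\le MV$ for all $k$, and each packet is closed within $MV$ blocks.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The next result shows that the logarithmic factor under (A1) is unavoidable, even if only the average backlog is limited.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa,V_1>0$ with the following property. For every $M\ge2$ there is a two-node network, with linear utilities and satisfying (A1) and \eqref{eq:slater}, on which $U^*=1/2$ and every policy with
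\[
\limsup_{T\to\infty}\frac1T\sum_{k\le T}\E Q(k)\le V,\qquad V\ge V_1,
\]
satisfies
\[
\limsup_{T\to\infty}U(z(T))\le U^*-\kappa\,\frac{(\ln V)^{3/2}}{V}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Thus a backlog of order $\varepsilon^{-1}(\ln(1/\varepsilon))^{3/2}$ suffices for a utility gap $\varepsilon$ under (A1) and \eqref{eq:slater}, and it is necessary in the worst case. In particular, keeping one packet in progress per flow, as in \cite{SEK}, cannot reach $U^*$ in general.

\smallskip\noindent{\bf Remark on accounting:} The service rates in \cite{SEK} credit accumulated mutual information, including the surplus of the last round, whereas we count decoded packets. The removal of Markov's bound does not depend on this choice. When rates are bounded, as assumed there, the credited information is a reward and $\pi_j$ is a cost. The proof of Lemma~\ref{lem:plan} turns any policy, over any horizon, into a plan. Lemma~\ref{lem:emul} then reproduces its credited rates up to $O(\epsilon_V)$, with no more energy and no more outages. Theorem~\ref{thm:lower} concerns decoded packets and the exact optimum, so it does not contradict the $O(1/V)$ gap of \cite{SEK}.

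\section{Numerical Results}\label{sec:num}

The following example is evaluated in closed form, without simulation. Let all uplink gains equal $16$, and let the cross gains be independent and exponential with mean $1$. Take $\mathcal P=\{1\}$, $\alpha_j=1$, $\gamma_j=0.01$, $\hat R_j=4$ and $\hat R_j^p=1$. Let $U_j^p(s)=s$ and $U_j^o=0$, so that the utility is the total private throughput.

One transmission decodes a private packet, and an outage occurs only if some cross gain exceeds $7$. Hence $U^*=(1-e^{-7})^{n-1}$ for $n\le5$. In \cite{SEK}, a private transmission is credited with the effective rate
\[
\tfrac14\log_217-\tfrac{n-1}{3}\,\E\log_2(1+h_{ji})\approx1.022-0.287(n-1).
\]
The positive part of this number bounds the optimum of the tightened problem.

\begin{center}
\begin{tabular}{l|cccc}
Number of nodes $n$&2&3&4&5\\\hline
Upper bound on the tightened optimum&0.735&0.448&0.162&0\\
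Exact optimum $U^*$&0.999&0.998&0.997&0.996
\end{tabular}
\end{center}

With five nodes, the tightened problem certifies no private throughput at all, although fewer than $0.4\%$ of the packets leak.

\section{Conclusion}\label{sec:concl}

For ordered or finitely valued channel estimates, Lipschitz concave utilities and strictly feasible constraints, HARQ control can approach the exact privacy-constrained optimum with deterministic bounds on backlog and delay. For ordered estimates, the best worst-case gap at backlog $V$ has order $(\ln V)^{3/2}/V$. Particular channels may allow a smaller gap.

Our algorithm needs more than that of \cite{SEK}. It uses the distribution of the estimates, keeps many packets in progress, and runs from a plan computed in advance. We have not addressed the cost of computing the plan or the problem of learning it online.

\appendices

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}

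We use two Chernoff bounds for a binomial variable $X$. First, $\Prob(X\le\E X/2)\le e^{-\E X/8}$. Second, $\Prob(X\ge3\bar x/2)\le e^{-\bar x/10}$ whenever $\E X\le\bar x$.

\smallskip\noindent{\bf Quantized estimates.} Consider a value of probability $\rho$. Its bin has capacity $m=\lfloor\rho V/2\rfloor$. Let $y$ be its content at the start of a block. The request step changes $y^2$ in expectation by
\[
\rho(2y+1)-(2m+1)\Prob(\text{rejection}\mid y).
\]
The content is then at least $y$, so the offer step changes its square in expectation by at most $-\rho(2y-1)$. Since $y^2$ is bounded, summing over blocks shows that the rate of rejections is at most $2\rho/(2m+1)\le4/V$.

An accepted request is served if $m$ offers of its value arrive within $V$ blocks. So the rate of expired requests is at most $\rho e^{-\rho V/8}\le3/V$. Summing over the values gives $7S/V$.

\smallskip\noindent{\bf Ordered estimates.} The labels are independent and uniform, and we count all unserved requests, blank or not. We use the following theorem.

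\smallskip\noindent\emph{Fact 1 (Leighton and Shor \cite{LS}).} There is an absolute constant $C_0$ such that the following holds for all large $N=q^2$. With probability at least $1-1/N$, a set of $N$ independent uniform points in $[0,1]^2$ can be matched one-to-one to the centers of the cells of the $q\times q$ grid, with all distances at most $C_0(\ln N)^{3/4}/\sqrt N$.

\smallskip\noindent\emph{Step 1: the matcher rejects as little as a clairvoyant scheme.} Fix a frame of $N$ consecutive blocks, with arbitrary initial bin contents $y_i(0)$. From the start of the frame, let $A_i$ and $O_i$ count the requests and the offers that enter at position $i$. For $0\le i\le L-1$, let $Z_i$ count the requests that move from $i$ to $i+1$ together with the offers that move from $i+1$ to $i$. After each arrival, the contents are
\begin{equation}\label{eq:bal}
y_i=y_i(0)+A_i-O_i+Z_{i-1}-Z_i,\qquad1\le i\le L-1,
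\end{equation}
and the number of rejections is $A_L+Z_{L-1}$.

Let $Z'_0,\dots,Z'_{L-1}$ be any nonnegative nondecreasing processes for which \eqref{eq:bal} gives contents $y_i'\in[0,m]$ after every arrival. We claim that $Z_i\le Z_i'$ for all $i$ at all times. Put $d_i=Z_i-Z_i'$, so that
\[
y_i-y_i'=d_{i-1}-d_i .
\]
Initially $d\le0$. Suppose that $d\le0$ before an arrival. Afterwards, $d_i\le0$ still holds wherever $Z_i$ has not changed.

If a request enters at $a$ and stops at $e$, only $Z_a,\dots,Z_{e-1}$ change, and bins $a,\dots,e-1$ are full. For these bins $y_i\ge y_i'$, so $d_{e-1}\le\dots\le d_a\le d_{a-1}\le0$.

If an offer enters at $a$ and stops at $e$, only $Z_e,\dots,Z_{a-1}$ change, and bins $e+1,\dots,a$ are empty. For these bins $y_i\le y_i'$, so $d_e\le\dots\le d_{a-1}\le d_a\le0$. This proves the claim.

\smallskip\noindent\emph{Step 2: a good clairvoyant scheme.} Represent the $k$-th request of the frame by the point $(k/N,\text{its label})$, and do the same for the offers.

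Sorting $N$ uniform points by their first coordinate leaves the second coordinates independent and uniform. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2/N^2$ the $k$-th smallest first coordinate is within $\sqrt{(\ln N)/N}$ of $k/N$ for every $k$. Together with Fact~1, this gives an absolute constant $C_1\ge1$ with the following property. For all large $q\le V$ and $N=q^2$, with probability at least $1-4/N$, both the requests and the offers can be matched to the grid with error at most
\[
\delta=C_1(\ln V)^{3/4}/q
\]
in each coordinate. Choose
\[
q=\Bigl\lfloor\frac{V}{40C_1(\ln V)^{3/4}}\Bigr\rfloor .
\]
Then $1/q\le\delta$ and $5\delta N\le V/8$.

We now use the grid shift of \cite{LS}. Let $r=\lceil2\delta q\rceil$ and $r'=\lceil(2\delta+1/L)q\rceil$. Pair the request of cell $(i,i')$ with the offer of cell $(i+r,i'+r')$ whenever that cell exists. The offer arrives between $0$ and $5\delta N\le V/8$ blocks after the request. Its label is larger by at least $1/L$, so its entry position is at least that of the request. The number of unpaired requests is at most
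\[
(r+r')q\le(6\delta+1/L)N .
\]

The clairvoyant scheme first moves the initial contents up to position $L$. It moves each paired request up to the entry bin of its offer, where that offer later removes it. It moves unpaired requests up to $L$ and unpaired offers down to $0$. Its crossing counts $Z'$ are nondecreasing, its contents obey \eqref{eq:bal}, and at the end of the frame
\[
A_L+Z'_{L-1}\le Lm+(6\delta+1/L)N .
\]

It remains to check the capacities. During block $k$, every request in bin $i$ is paired with an offer that enters at $i$ in one of the blocks $k,\dots,k+\lfloor V/8\rfloor$. For large $V$ we have $L\ge V/(4m)$. So the number of offers entering at $i$ in these blocks is binomial with mean at most $(V/8+1)\,4m/V\le2m/3$. It exceeds $m$ with probability at most $e^{-m/15}$. There are at most $NL\le V^3$ pairs $(k,i)$.

Outside these exceptional events, Step~1 applies. On them, at most $N$ requests are rejected. Hence the expected fraction of the frame's requests that the matcher rejects is at most
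\[
\frac{Lm}{N}+6\delta+\frac1L+\frac4N+V^3e^{-m/15}=O\Bigl(\frac{(\ln V)^{3/2}}{V}\Bigr).
\]
Here we used $Lm\le V/2$, $N=\Theta(V^2/(\ln V)^{3/2})$ and $m\ge(\ln V)^{3/2}$. The bound holds for every initial state, so it can be summed over consecutive frames.

\smallskip\noindent\emph{Step 3: deadlines.} A request accepted into bin $i$ has fewer than $m$ requests ahead of it. It is removed, at the latest, by the $m$-th subsequent offer that enters at $i$. The number of such offers in its $V$ blocks is binomial with mean $V/L\ge2m$. So the request expires with probability at most $e^{-m/4}=O(1/V)$. Adding this to the bound of Step~2 proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

At most one script starts in each block, and each lasts at most $MV$ blocks. This gives the bounds on backlog and delay.

Put $\Delta=bM\epsilon_V$ and $\theta=3\Delta/\eta\le1$. Take a maximizer in the definition of $U^\circ$, and choose $z'\in\Lambda$ within $\Delta$ of it in every coordinate. Then
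\[
s_j'-(1-\gamma_j)x_j'\ge-2\Delta,\qquad p_j'\le\alpha_j+\Delta,\qquad U(z')\ge U^\circ-2n\beta\Delta .
\]
By convexity, $z=(1-\theta)z'+\theta z^\circ$ is the performance of a plan. By \eqref{eq:slater}, and because $U$ is concave and nonnegative,
\[
s_j-(1-\gamma_j)x_j\ge\Delta,\qquad p_j\le\alpha_j,\qquad U(z)\ge U^\circ-\theta U^\circ-2n\beta\Delta .
\]

Run the algorithm with this plan, and let $\tilde z$ be any limit point of $z(T)$. One flow contributes to $s_j$ and two contribute to $o_j$. Lemma~\ref{lem:emul} therefore gives
\[
\tilde s_j\ge s_j-\Delta,\qquad\tilde o_j\ge o_j-2\Delta,\qquad\tilde x_j\le x_j,\qquad\tilde p_j\le p_j .
\]
Hence $\tilde z$ satisfies \eqref{eq:con}, and
\[
U(\tilde z)\ge U(z)-3n\beta\Delta\ge U^\circ-\Bigl(5n\beta+\frac{3U^\circ}{\eta}\Bigr)\Delta .
\]
Letting $V\to\infty$ shows that $U^*\ge U^\circ$. By Lemma~\ref{lem:plan} the two are equal, and the last display is the stated bound. \hfill$\blacksquare$

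\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the lower bound for up-right matching.

\smallskip\noindent\emph{Fact 2 (Shor \cite{Shor}; see also \cite{RT}).} Mark each of $N$ independent uniform points in $[0,1]^2$ as plus or minus by a fair coin. Match minus points to distinct plus points lying above them and to their right. For large $N$, a maximum matching leaves at least $\kappa_0\sqrt N(\ln N)^{3/4}$ points unmatched in expectation, where $\kappa_0>0$ is absolute.

\smallskip\noindent\emph{The network.} Let $n=2$, $\mathcal P=(0,1]$, $\alpha_j=1$ and $\gamma_j=1/2$. Let $\hat R_j=\hat R_j^o=4$ and $\hat R_j^p=2$, and let the cross gains equal $1$. The full-power uplink rate $R=\log_2(1+h_j)$ of each node is uniform on $[1,3]$. The estimate is $0$ if $R<2$, and is $R$ otherwise. Thus (A1) holds. Take $U_1^p(s)=s/2$ and let the other utilities be zero. The utility is then the rate of private packets of node~1 decoded without outage.

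Two transmissions never cause an outage. Let each node occasionally send a private packet twice, at full power, in blocks where its rate exceeds $2$. This gives \eqref{eq:slater}.

Every decoded packet needs at least two blocks, so $U^*\le1/2$. For the reverse inequality, fix a small $\zeta>0$ and consider the following plan. It starts private packets of node~1 at rate $1/2$, uses full power, and requests $u_1=0$. After a first round of rate $R$, it requests $u_2=4-R+\zeta$ if this is at most $3$, and stops otherwise. Blocks with $c_1=0$ are granted to the first round, and blocks with $c_1\ge2+\zeta$ to the second. This plan satisfies (P1), (P2) and \eqref{eq:con}, and has utility $(1-\zeta)/2$. By Theorem~\ref{thm:main}, $U^*=1/2$.

\smallskip\noindent\emph{Step 1: nearly all blocks must be paired.} Fix any policy and any frame of $N$ consecutive blocks. Let $Y_k$ be the full-power rate of node~1 in block $k$, minus $2$. The $Y_k$ are independent and uniform on $[-1,1]$. Call block $k$ \emph{low} if $Y_k<0$, and \emph{high} otherwise.

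Let $X$ count the packets of node~1 that are both admitted and decoded in the frame, and put $D=N-2X\ge0$. Suppose that $X_2$ of them are decoded at their second transmission. Call the two blocks of each such packet a \emph{pair}. Let $J=N-2X_2$ be the number of blocks in no pair. Since $N\ge2X_2+3(X-X_2)$, we have $X-X_2\le D$, and so
\begin{equation}\label{eq:J}
J=D+2(X-X_2)\le3D .
\end{equation}

\smallskip\noindent\emph{Step 2: nearly all pairs have the low block first.} Powers are at most $1$, so a pair $k<k'$ has positive \emph{excess} $Y_k+Y_{k'}$. In particular, no pair has two low blocks. Let $G$ be the total excess of all pairs. The sum of all $Y_k$ in the frame has mean zero, and $|Y_k|\le1$. Therefore $\E G\le\E J$.

Let $X_{HH}$ count the pairs of two high blocks. High and low blocks are equally numerous in expectation, so $2\,\E X_{HH}\le\E J$.

Let $X_{HL}$ count the pairs whose first block is high and whose second is low. Call a low block $k'$ of the frame a \emph{trial} if it carries the second transmission of a packet of node~1 that was first sent in a high block $k$ of the frame. The controller chooses a trial knowing $Y_k$, while $Y_{k'}$ is still conditionally uniform on $[-1,0]$. Hence the conditional mean of $|Y_k+Y_{k'}|$ is at least $1/4$.

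If the trial completes a pair, $|Y_k+Y_{k'}|$ is the excess of that pair. Otherwise it is at most $1$, and block $k'$ is counted in $J$. Summing over the trials gives
\[
\E X_{HL}\le\E[\text{number of trials}]\le4(\E G+\E J)\le8\,\E J .
\]
By \eqref{eq:J}, the expected number of blocks outside low-then-high pairs is
\[
\E\bigl[J+2X_{HH}+2X_{HL}\bigr]\le18\,\E J\le54\,\E D .
\]

\smallskip\noindent\emph{Step 3: up-right matching.} Represent block $k$ by the point $(k,|Y_k|)$, marked with the sign of $Y_k$. The heights are independent and uniform, and the signs are independent fair coins. The low-then-high pairs form an up-right matching of these points. Only the order of the first coordinates matters, so Fact~2 applies and gives
\begin{equation}\label{eq:X}
\E X\le\frac N2-\kappa_1\sqrt N(\ln N)^{3/4},\qquad\kappa_1=\frac{\kappa_0}{108}.
\end{equation}

\smallskip\noindent\emph{Step 4: averaging over frames.} In the frame that starts at block $k$, node~1 has at most $X+Q(k)$ packets decoded. Apply \eqref{eq:X} to the frames starting at $k=1,\dots,T$ and add the results. Each of the blocks $N,\dots,T$ lies in exactly $N$ of these frames. Dividing by $NT$ and letting $T\to\infty$, we obtain
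\[
\limsup_TU(z(T))\le\frac12-\frac{\kappa_1\sqrt N(\ln N)^{3/4}-V}{N}.
\]
Let $N$ be the least integer with $\kappa_1\sqrt N(\ln N)^{3/4}\ge2V$. For large $V$, Fact~2 applies to this $N$, and $N=O(V^2/(\ln V)^{3/2})$. The gap is therefore at least $V/N\ge\kappa(\ln V)^{3/2}/V$. \hfill$\blacksquare$

\end{document}
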